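# Bayesian Networks Specified by a Finite Set of Tables: A Dichotomy for Exact Inference, With or Without Evidence

Claude

*Autonomous unpublished manuscript*

## Abstract

Fix a finite set of rational conditional probability tables over a finite set of values. Consider the Bayesian networks whose roots have arbitrary rational distributions and whose other nodes use these tables. We prove that exact computation of marginals in such networks is either in $\mathsf{FP}$ or $\#\mathsf{P}$-hard under Turing reductions. The same dichotomy holds for each fixed bound on the size of the evidence, and for each fixed set of values that may be observed. For binary variables we list the tractable languages and also classify inference parameterized by evidence size. For larger sets of values we do not obtain an algorithm that tells the two cases apart.

## Introduction

Exact inference in Bayesian networks is $\#\mathsf{P}$-hard (Roth 1996), and the usual remedy is to restrict the graph (Kwisthout, Bodlaender, and Van der Gaag 2010). Cozman and Mauá (2015; 2018) proposed to restrict the language of the local distributions instead. They found that the permitted evidence then matters: networks of conjunctions are tractable under positive evidence and hard under arbitrary evidence. They left other tractable languages, variables with more than two values, and parameterized complexity to future work.

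In this paper we treat every finite language over every finite set of values, with root distributions given in the input. Our main result, Theorem 2, says that exact inference is either polynomial or $\#\mathsf{P}$-hard. It applies separately to inference without evidence, with at most $k$ observations, and with observations restricted to given values.

The closest results are the dichotomies for counting constraint satisfaction (Bulatov 2013; Cai and Chen 2017), in particular with free unary weights (Chen et al. 2015), and a recent dichotomy for Holant problems on all finite domains (arXiv:2612.25884). In those problems a constraint may be placed anywhere, any number of times. This resembles unrestricted evidence, but it expresses neither acyclicity nor a bound on evidence. Our main contribution concerns inference with little or no evidence.

For acyclic circuits, there are classifications of counting over two-element algebras (Krzaczkowski 2006) and of amplitudes for unitary qubit gates (Liu and Meng 2026). Satisfiability of circuits over larger algebras (Idziak and Krzaczkowski 2018) has cases of intermediate complexity, under plausible assumptions (Idziak, Kawałek, and Krzaczkowski 2020). Theorem 2 implies that there are no intermediate cases for the probability that two circuits over a fixed finite algebra agree, when the inputs are independent and their distributions are part of the instance.

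We first fix notation and translate inference into linear algebra. Binary variables serve as a warm-up with an explicit answer. We then prove the general dichotomy.

## Basic Concepts

Fix a finite set $D$ of values. A *table* gives rational probabilities $\gamma(x|y_1,\dots,y_r)$, and a *language* $\Gamma$ is a finite set of tables. Deterministic tables are allowed. In a *$\Gamma$-network*, each node is either a root with an arbitrary rational distribution, or has a table from $\Gamma$ and a list of parents. A parent may be repeated in the list, as a proposition may be repeated in a formula.

Fix also a set $\Delta\subseteq D$ of values that may be observed without limit. We study two problems.

- $\mathsf{INF}(\Gamma,\Delta,k)$: given a $\Gamma$-network, an assignment $Q$, and a set $\mathbf E$ of assignments with positive probability, at most $k$ of them with values outside $\Delta$, compute $\mathbb P(Q|\mathbf E)$.
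- $\mathsf{PR}(\Gamma,\Delta,\Omega)$, for fixed $\Omega\subseteq D^j$: given a $\Gamma$-network, nodes $X_1,\dots,X_j$ (not necessarily distinct), and assignments $\mathbf E$ with values in $\Delta$, compute $\mathbb P((X_1,\dots,X_j)\in\Omega,\ \mathbf E)$.

With $k=0$, the choices $\Delta=\emptyset$ and $\Delta=D$ give marginal and unrestricted inference. For binary variables, $\Delta=\{1\}$ gives positive evidence.

All reductions are polynomial-time Turing reductions unless stated otherwise. The problem $\mathsf{INF}(\Gamma,\Delta,k)$ is equivalent to the finite family of problems $\mathsf{PR}(\Gamma,\Delta,\{a\})$ with $a\in D^j$ and $j\le k+1$. One direction takes a ratio. The other uses the chain rule, stopping at the first zero.

We work over the field $K$ of complex algebraic numbers. Each algorithm uses one fixed number field, closed under conjugation and containing its finitely many constants. Exact arithmetic there takes polynomial time.

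## Specification Scheme: Tables and Circuits

Let $V$ be the space of functions $D\to K$, and let $\delta_a$ be the indicator of $a$. For a finite set $I$ of *wires*, $V^I$ is the corresponding tensor power, that is, the space of functions $D^I\to K$. A *circuit* is a finite sequence of the following linear operations:

- rename wires, or identify two wires;
- tensor with the constant $1$, or with $\delta_a$ for $a\in\Delta$, on a fresh wire;
- apply a table, replacing $\psi(x,\dots)$ by $\sum_x\gamma(x|y_1,\dots,y_r)\psi(x,\dots)$, where the $y_i$ are fresh wires;
- sum out a wire with *weights* $w\in V$, replacing $\psi(x,\dots)$ by $\sum_xw(x)\psi(x,\dots)$.

*Pinning* a wire to a value and multiplying by a scalar are both circuits. A circuit is *closed* if it leaves no wires. If $C$ leads from $I$ to a disjoint union $J\cup R$, and $x\in D^R$, then $C_x$ denotes $C$ followed by pinning $R$ to $x$.

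**Lemma 1** *Over any fixed number field, evaluating closed circuits on the indicator $1_\Omega$ is equivalent to $\mathsf{PR}(\Gamma,\Delta,\Omega)$.*

*Proof.* Eliminating the nodes of a network in reverse topological order gives a circuit. Conversely, suppose all weights are rational distributions, and read the circuit backwards. A summation creates a root, a table creates a child, an identification attaches two wires to one node, and $\delta_a$ creates an observation.

For general weights, write them as rational polynomials in a primitive element $\xi$ of the field. Replace $\xi$ by an indeterminate $s$, and add an indeterminate $t$ to every weight. The value becomes a rational polynomial in $s,t$ of polynomial degree. On an integer grid with $t$ large enough, all weights are positive and can be normalized. Interpolate from this grid and evaluate at $(\xi,0)$. □

**A source of hardness** A function $f$ on two wires has *block rank one* if every $2\times2$ submatrix with at least three nonzero entries is singular. Its support is then a union of rectangles with disjoint sides, called *blocks*, and $f$ has rank one on each block. The next three lemmas adapt familiar facts about counting constraints (Bulatov and Marx 2010; Chen et al. 2015). We prove the versions we need, with complex weights and unbounded arity.

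**Lemma 2** *If $f$ does not have block rank one, it is $\#\mathsf{P}$-hard to compute*
$$\sum_x\prod_vw_v(x_v)\prod_{(u,v)}f(x_u,x_v),$$
*given a bipartite graph with edges $(u,v)$ and weights $w_v$ in the field generated by the values of $f$.*

*Proof.* Use the weights to select an offending submatrix and to rescale its rows and columns. We may then assume $f=\left(\begin{smallmatrix}1&1\\1&\mu\end{smallmatrix}\right)$ with $\mu\ne1$.

If $\mu=0$, keep the edges. If $\mu=-1$, replace each edge by a path with two inner vertices, weighted $(1,2)$ and $(1,3)$. Otherwise use one inner vertex, weighted $(-\mu^2,1)$. The graph remains bipartite, and the original edges now carry, respectively,
$$\begin{pmatrix}1&1\\1&0\end{pmatrix},\qquad\begin{pmatrix}0&6\\8&-10\end{pmatrix},\qquad\begin{pmatrix}1-\mu^2&\mu-\mu^2\\\mu-\mu^2&0\end{pmatrix}.$$
Each matrix has exactly one zero, on the diagonal, and vertex weights can rescale the other entries to $1$. We can thus count independent sets in bipartite graphs, which is $\#\mathsf{P}$-hard (Provan and Ball 1983). □

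**Functions that avoid it** For $F\in V^I$, let $D_i$ and $D_{ij}$ be the projections of its support on one and two wires. *Join* $i$ and $j$ if $D_{ij}\neq D_i\times D_j$.

**Lemma 3** *Let $F\neq0$ have at least two wires. Suppose that summing out all but two wires, with any weights, always gives block rank one. Then $F$ is a product of functions on the connected components of its graph. If the graph is connected, there are sets $\emptyset\ne A_i\subsetneq D_i$ such that the support of $F$ lies in $\prod_iA_i\cup\prod_i(D_i\setminus A_i)$.*

*Proof.* Let $\hat F$ be the sum of $F$ with indeterminate weights $w_{ia}$, and put $F_{ij}(a,b)=\partial_{ia}\partial_{jb}\hat F$. This polynomial is nonzero exactly when $(a,b)\in D_{ij}$. Since $K$ is infinite, the matrix of polynomials $F_{ij}$ has block rank one.

If $i,j$ are not joined, $F_{ij}$ has rank one, so $\hat F\,\partial_{ia}\partial_{jb}\hat F=\partial_{ia}\hat F\,\partial_{jb}\hat F$. Thus $\partial_{ia}\hat F/\hat F$ does not involve $w_{jb}$. For a component $J$, specialize the weights outside $J$ so that $\hat F$ stays nonzero. The quotient of $\hat F$ by this specialization involves no weight in $J$. Hence $\hat F$ factors, and so does $F$.

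Now fix $j$. For each $i\neq j$, the blocks of $D_{ij}$ partition $D_j$. We claim that any two of the resulting classes are nested or disjoint. Otherwise take classes $A,B$, coming from distinct wires $i,l$, and values $b\in A\cap B$, $b'\in A\setminus B$, $b''\in B\setminus A$. The projection of the support on $(i,j,l)$ contains triples $(a,b,c)$, $(a,b',c')$ and $(a',b'',c)$. Therefore
$$F_{il}(a,c)F_{il}(a',c')=F_{il}(a,c')F_{il}(a',c)\neq0.$$
The left side involves $w_{jb}$. The right side does not, as neither $a'$ nor $c'$ is compatible with $b$. This proves the claim.

Suppose the graph is connected, and let $A_j$ be maximal among the classes coming from neighbors of $j$. For each neighbor $i$, it is a union of classes coming from $i$. So there is a set $A_i$ with $x_i\in A_i\Leftrightarrow x_j\in A_j$ on the support. In particular, any two neighbors of $j$ are joined. As $j$ was arbitrary, the graph is complete, and these sets are as required. □

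A *tree* is an expression built from scalars and unary functions by two rules. We may multiply expressions on disjoint wires. We may also add expressions on the same nonempty set of wires, if their supports have disjoint projections on every wire. From a tree for $F$ we readily get trees for $|F|^2$, for $F$ times unary functions, and for $F$ with wires summed out.

**Lemma 4** *Let $\mathcal P$ be a set of functions that contains the scalar $1$ and is closed under tensor products and circuits. Suppose its members on two wires have block rank one. Given trees for $F_1,\dots,F_n\in\mathcal P\cap V^I$ whose sum $F$ is in $\mathcal P$, we can compute a tree for $F$ in polynomial time. It has $O(|I|+1)$ leaves, and its numbers are values of $F$ or their reciprocals.*

*Proof.* Let $\mathcal W$ consist of the members of $\mathcal P$ multiplied by arbitrary unary functions. This set is closed under products and summing out, so Lemma 3 applies to its members.

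Suppose we can evaluate a member $F$ of $\mathcal W$ and test whether it vanishes on a given box $\prod_iB_i$. Then we can find its sets $D_{ij}$, a point of its support, and a splitting as in Lemma 3. For a product, use $F(x,y)=F(x,y^\circ)F(x^\circ,y)/F(x^\circ,y^\circ)$. Recursing on the two restrictions builds the tree. Its size is linear because $\sum_i|D_i|$ is additive under both splittings.

For the test it suffices to sum $|F|^2=\sum_{a,b}F_a\overline{F_b}$ over a box. So we need trees for the products $F_a\overline{F_b}$. Induction on its tree writes $F_b$ as a product of explicit unary functions and the indicators of its own sets $D_{ij}$. These indicators belong to $\mathcal W$: sum out the other wires with weights that avoid cancellation, then rescale rows and columns.

Multiply $F_a$ by the conjugates of the unary functions, and then by the indicators, one at a time. Each new product lies in $\mathcal W$ and is a sum of at most $|D|^2$ trees with disjoint supports. The test is immediate for such a sum, so we can rebuild a tree after every multiplication. □

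## Binary Variables: An Explicit Classification

Let $D=\{0,1\}$. Identify a table with the multilinear polynomial $p(x)=\gamma(1|x)$. The table is *affine* if $p$ has degree at most one. It has *type $\tau$* if
$$p(x)=\tau+c\prod_{i\in S}(x_i-\tau)$$
for some $c$ and $S$. Types $0$, $1$ and $1/2$ are noisy forms of conjunction, disjunction and parity.

The algorithms below use known ideas, from Quickscore (Heckerman 1989) and separable models (Pfeffer 2001). The point of the theorem is that the list is complete.

**Theorem 1** *For $D=\{0,1\}$, $\mathsf{INF}(\Gamma,\Delta,k)$ is in $\mathsf{FP}$ for every $k$ in these cases:*

1. *every table depends on at most one parent;*
2. *$\Delta=\emptyset$ and every table is affine;*
3. *for some $\tau\in\{0,1/2,1\}$, every table has type $\tau$ and $\Delta\subseteq\{1-\tau\}$.*

*In all other cases $\mathsf{INF}(\Gamma,\Delta,0)$ is $\#\mathsf{P}$-hard.*

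*Proof.* In case 1 the network is effectively a forest. In case 2 circuits preserve multilinear polynomials of degree at most $k+1$. In case 3 they preserve the form $c\prod_i(x_i-\tau)$, and $1_\Omega$ is a sum of at most $2^{k+1}$ functions of this form.

For hardness, let $\mathcal B$ be the closure, under tensor products and circuits, of the scalar $1$ and the partial derivatives of the tables. Each $f\in\mathcal B\cap V^R$ has a circuit $T$ from a wire $z$ to $\{z\}\cup R$ such that $T_x$ sends constants to constants and sends $z$ to $f(x)z$ plus a constant. For a derivative, apply the table. For a tensor product, compose the two circuits. For a circuit applied to $f$, apply it to the wires $R$.

Pinning $z$ to $1$ and to $0$ and subtracting recovers the coefficient of $z$. So, by Lemma 1, we can compute the sums of Lemma 2 for any two-wire member of $\mathcal B$. We may therefore assume that all these members have block rank one.

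Suppose some table is not affine. Pinning all but two suitable parents gives
$$P(x,y)=\kappa(x-\alpha)(y-\beta)+\tau,\qquad\kappa\neq0.$$
Let $\mathcal T=\{t\in K:x-t\in\mathcal B\}$, which contains $\beta$. For $t\in\mathcal T$ we have $P-t\in\mathcal B$, and this matrix has determinant $\kappa(\tau-t)$.

If $\mathcal B$ contained a matrix of rank two, summing out one wire would give every unary function. Then $\mathcal T=K$, and $P-t$ would violate our assumption for all but finitely many $t$. So all matrices in $\mathcal B$ have rank at most one. It follows that $\mathcal T=\{\tau\}$ and, by Lemma 3, that every member of $\mathcal B$ is a product of unary functions. The factors of a nonzero member are obtained by pinning, so they are constants or multiples of $x-\tau$.

Applying this to $p-\tau$ shows that every table has type $\tau$. Applying it to $(x-\tau)^2=(1-2\tau)x+\tau^2$ gives $\tau\in\{0,1/2,1\}$. Applying it to $\delta_a$ gives $a=1-\tau$ for $a\in\Delta$. This is case 3.

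Finally, suppose all tables are affine but cases 1 and 2 fail. Apply a table with two essential parents to some $\delta_a$ with $a\in\Delta$, and pin the other parents. We obtain a nonnegative matrix $a_0+a_1x+a_2y$ in $\mathcal B$, with determinant $-a_1a_2\ne0$. Block rank one forces one of its diagonals to vanish. Since the two diagonals have equal sums, the matrix is zero, a contradiction. □

**Evidence size as a parameter** Parameterized counting (Flum and Grohe 2004) separates cases 2 and 3.

**Proposition 1** *Let $D=\{0,1\}$, allow arbitrary evidence, and take $|\mathbf E|$ as the parameter. If all tables have one type $\tau\in\{0,1/2,1\}$, inference is fixed-parameter tractable. If some affine table depends on two parents, it is $\#\mathsf{W}[1]$-hard under parameterized Turing reductions.*

*Proof.* The algorithm for case 3 takes $2^{|\mathbf E|}$ times a polynomial. For hardness we count $k$-matchings in a bipartite graph $(A,B)$, which is $\#\mathsf{W}[1]$-hard (Curticapean and Marx 2014).

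Deterministic roots give a table $g(x,y)=a_0+a_1x+a_2y$ with $a_1a_2\ne0$. The network $g(g(0,x),g(y,0))$ has conditional mean $a_1a_2(x+y)$ plus a constant. Arrange such networks in complete binary trees of one logarithmic depth, padded with zeros. We obtain gadgets whose mean is $c\sum_ix_i$ plus a constant, with a common $c\neq0$.

Take roots $z_1,\dots,z_k$. Each vertex of $B$ gets a gadget over these roots, and each vertex of $A$ gets a gadget over its neighbors. Add $k$ gadgets over all of $A$. Given $z$, the probability that these last gadgets all equal $1$ is a multilinear polynomial. Since $x^2=x$, only systems of $k$ vertex-disjoint paths contribute to the coefficient of $z_1\cdots z_k$. This coefficient is thus $c^{3k}(k!)^2$ times the number of $k$-matchings. It is determined by the $2^k$ pinnings of $z$. □

## Many-Valued Variables: The Dichotomy

More values bring new tractable languages. Take three values and the gate that returns $x$ if $x\neq0$, and $y$ otherwise. Every node equals the first nonzero entry, if any, of some list of roots. So each assignment is a disjoint union of linearly many boxes. In general it is neither a single product nor of bounded degree.

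We will show that functions produced by a circuit fall into two kinds. Some can be produced repeatedly, and these either cause hardness or have trees. The others arise through irreversible transitions, which we handle by induction. To make the repeatable functions available after such a transition, we produce them retroactively and record the side effects in a finite memory. This is reminiscent of the acceleration of Karp and Miller (1969).

Fix $\Gamma,\Delta,\Omega$ and write $\mathsf{PR}$ for the corresponding problem.

**Supplies and systems** A *memory* is a finite-dimensional space with a chain of subspaces $Z=Z^0\supseteq\dots\supseteq Z^\ell=0$. A *state* on $I$ is an element of $Z\otimes V^I$. Circuits act on states without touching $Z$.

A linear map is *small* if it sends $Z^j\otimes V^I$ into $Z^{j+1}\otimes V^J$ for every $j$. A composition of chain-preserving maps vanishes if it has $\ell$ small factors. A *draw* of $f\in V^R$ is a linear map $Z\to Z\otimes V^R$ that differs from $z\mapsto z\otimes f$ by a small map. It acts on any state, creating fresh wires $R$.

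A *supply* $\mathcal S=(Z,Y,\mathcal P)$ consists of:

- a memory $Z$;
- draws $Y_1,\dots,Y_p$ of linearly independent functions $y_1,\dots,y_p\in V$, whose span we call $U$;
- a set $\mathcal P$ of functions in tensor powers of $U$, containing every $y_c$.

For $f\in U^R$, define the draw $Y(f)$ by linearity from $Y(y_{c_1}\otimes\dots\otimes y_{c_n})=Y_{c_n}\cdots Y_{c_1}$, taking wires in the order of their names. An *$\mathcal S$-circuit* may use the draws $Y(f)$ with $f\in\mathcal P$ as additional operations. A *combination* is a linear combination of $\mathcal S$-circuits. The unqualified word "circuit" keeps its earlier meaning.

A *system* $M$ assigns to each $I$ a subspace $M_I\subseteq Z\otimes V^I$, and is closed under circuits and the $Y_c$. It is then closed under all combinations. Note that this notion does not depend on $\mathcal P$. Two properties do depend on $\mathcal P$. Both are required over every fixed number field.

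- $M$ is *reducible* if, for each fixed $v\in M$ and finite $\mathcal P_0\subseteq\mathcal P$, the following problem reduces to $\mathsf{PR}$: compute $Cv\in Z$ for a closed $\mathcal S$-circuit $C$ that draws only members of $\mathcal P_0$.
- $M$ is *easy* if, for each fixed $v\in M$, we can compute $C\,Y(f)\,v$ in polynomial time from a closed circuit $C$ and a tree for $f\in\mathcal P$.

Our goal is to show that reducible systems are easy unless $\mathsf{PR}$ is hard. The induction rests on a standard leading-word argument (see Sam and Snowden 2017).

**Lemma 5** *For a fixed supply, there is no infinite strictly descending chain of systems. Moreover, each system $N$ has a constant $s$ such that a state lies in $N$ whenever all its pinnings that leave at most $s$ wires do.*

*Proof.* Consider, more generally, families $N$ of subspaces closed under renaming and pinning. Functionals on states with $n$ wires have a basis indexed by a basis vector of $Z$ and a word in $D^n$. Order these indices lexicographically. Let $L(N)$ collect, over all $n$, the leading indices of nonzero functionals that vanish on $N$.

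Composing with a pinning inserts one letter at a fixed position, and this preserves the order. So $L(N)$ is closed under inserting letters. Its number of indices of length $n$ is the codimension of $N$ on $n$ wires. A strictly descending chain of families therefore gives a strictly ascending chain of sets closed under insertion. Such a chain is finite, because every infinite sequence of words over a finite alphabet has a word that is a subsequence of a later one (Higman 1952).

The states that pass the test for $s$ form a family $N^{(s)}$ of the above kind. These families descend and have intersection $N$, so one of them equals $N$. □

**Repeatable functions** A system $M\ne0$ is *local* if the sum $N$ of its proper subsystems is proper. Write $\bar M_I=M_I/N_I$.

Small combinations act as zero on $\bar M$. Indeed, their images span a subsystem of $M$. If this subsystem were $M$, iterating $\ell$ times would give $M=0$. Hence it lies in $N$.

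The next proof uses an element of minimal rank, a common device for matrix semigroups (Radjavi and Rosenthal 2000).

**Lemma 6** *Let $M$ be local. Choose an $\mathcal S$-circuit $G$, from wires $A$ to wires $B$, of least positive rank on $\bar M$. Let $\mathcal P'$ consist of the functions $f\in V^R$ for which some $\mathcal S$-circuit $H$ from $B$ to $A\cup R$, and some automorphism $\theta$ of $G\bar M_A$, satisfy*
$$GH_xG=f(x)\,\theta G\quad\text{on }\bar M_A,\text{ for all }x\in D^R.\tag{1}$$

1. *$\mathcal P'$ contains $\mathcal P$ and the scalar $1$, and is closed under tensor products and circuits.*
2. *Each $M_I$ has a spanning set of "pure" states, and each dual space $\bar M_J^*$ has a spanning set of "pure" functionals, with the following property. For pure $v,\lambda$ and any $\mathcal S$-circuit $C$ from $I$ to $J\cup R$, the function $x\mapsto\lambda(C_xv)$ is in $\mathcal P'$.*

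*Proof.* We first show that every $H$ satisfies (1) for some $f$. Let $H(w)$ be $H$ followed by summing out $R$ with weights $w=(w_i)_{i\in R}$. On $\bar M_A$ we have $GH(w)G=\theta(w)G$, where $\theta(w)$ is an endomorphism of $G\bar M_A$ that is multilinear in $w$. By minimality of the rank, $\theta(w)$ is zero or invertible. If it is always zero, take $f=0$.

Suppose $w,w'$ differ on one wire and both give invertible maps. Since $K$ is algebraically closed, some $\theta(w)-c\theta(w')$ is singular. This map is itself a value of $\theta$, so it is zero.

Now fix $w^\circ$ with $\theta(w^\circ)\ne0$, and pass from $w^\circ$ to $w$ one wire at a time. For $w$ outside a proper algebraic subset, all intermediate maps are nonzero, so $\theta(w)$ is a multiple of $\theta(w^\circ)$. This is a polynomial condition, so it holds for all $w$. Taking pinnings gives (1).

Call $Hv$ pure when $v\in GM_A$ and $H$ is an $\mathcal S$-circuit. Pure states span a subsystem not contained in $N$, so they span $M$. Call $uGH$ pure when $u\in\bar M_B^*$ and $H$ is an $\mathcal S$-circuit into $A$. The common kernel of the pure functionals is a proper subsystem containing $N$, so it equals $N$. For $v=H_1Gq$ and $\lambda=uGH_2$, Equation (1) for $H_2CH_1$ gives $\lambda(C_xv)=f(x)\,u(\theta Gq)$. This proves part 2, since applying circuits to $R$ shows that $\mathcal P'$ is closed under circuits, including scalars.

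If $H,H'$ witness $f,f'$, then
$$GH_xGH'_{x'}G=f(x)f'(x')\,\theta\theta'G,\tag{2}$$
so $\mathcal P'$ is closed under tensor products. As pure states span $M_A$, some $H$ from $B$ to $A$ has $GHG\neq0$ on $\bar M_A$. It witnesses the scalar $1$. For $f\in\mathcal P$, the combination $Y(f)_x-f(x)\,\mathrm{id}$ is small, so $Y(f)H$ witnesses $f$. □

Let $U'\supseteq U$ be the span of the unary members of $\mathcal P'$. Closure under pinning puts every member of $\mathcal P'$ in a tensor power of $U'$.

**Enlarging the supply** We use a standard fact about a finite-dimensional $K$-algebra $\mathcal A$ and a simple module $X$ (Lam 2001). There is an idempotent $e\in\mathcal A$ such that $eX$ is one-dimensional and $e\mathcal Ae=Ke\oplus\mathfrak m$, where $\mathfrak m$ is a nilpotent ideal of $e\mathcal Ae$ that annihilates $X$.

**Lemma 7** *Let $M$ be local. There are a supply $(Z',Y',\mathcal P')$ with span $U'$, a system $M'$ for it, and a linear map $\sigma:Z'\to Z$ such that:*

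1. *$\sigma$ maps $M'$ onto $M$;*
2. *$\sigma Y'(f)=Y(f)\sigma$ for every $f$ in a tensor power of $U$;*
3. *if $M$ is reducible, so is $M'$.*

*Proof.* Let $\mathcal A$ be the algebra of maps $M_B\to M_B$ induced by combinations, and fix a basis of it consisting of $\mathcal S$-circuits. Every state of $M$ outside $N$ generates $M$, so $\bar M_B$ is a simple module. Choose $e$ and $\mathfrak m$ as above, and $v_0\in eM_B$ with nonzero class $q$. Fix an $\mathcal S$-circuit $H_0$ from $B$ to $A$ with $GH_0q\neq0$.

Take $f_1,\dots,f_m\in\mathcal P'$, each with a fixed witness $H_i,\theta_i$. For $i\le j$, choose $a\in\mathcal A$ that sends the nonzero vector $\theta_i\cdots\theta_jGH_0q$ to $q$, and put
$$W[i,j]=e\,a\,GH_iG\cdots H_jG\,H_0\,e.$$
By (2), for all values $x$ of the wires it creates,
$$W[i,j]_x\in f_i(x_i)\cdots f_j(x_j)\,e+\mathfrak m.\tag{3}$$
For each single function $f$, fix one such combination and call it $E_f$.

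*Claim.* If the $f_i$ come from a fixed finite set, we can write $E_{f_1}\cdots E_{f_m}$, as a map on $M_B$, as an explicit combination in time polynomial in $m$.

Each $W[i,j]$ is a combination of boundedly many $\mathcal S$-circuits of length $O(m)$, with coefficients found by linear algebra. Put $E[i,j]=E_{f_i}\cdots E_{f_j}$, and let $E$ and $W$ equal $e$ on empty intervals. Telescoping gives
$$E[i,j]=W[i,j]-\sum_{t=i}^j\bigl(W[i,t]-W[i,t-1]E_{f_t}\bigr)\,E[t+1,j].$$
By (3), each parenthesized factor takes values in $\mathfrak m$. Substitute the same identity for $E[t+1,j]$, and repeat. Since $\mathfrak m$ is nilpotent, the remainder vanishes after a constant number of rounds. This proves the claim.

*Construction.* Let $X$ be the dual of $eM_B$. Put $Z'=Z\otimes X$, with chain $Z'^n=\sum_{i+j=n}Z^i\otimes X\mathfrak m^j$. A new state on $I$ is then a linear map $\Phi:eM_B\to Z\otimes V^I$.

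The old draws act on $Z$ and remain draws of the same functions. For $f\in\mathcal P'$, define an operation $R_f$ by $(R_f\Phi)_x=\Phi\circ(E_f)_x$. It acts on $X$ only, and (3) shows that it is a draw of $f$. Extend the basis of $U$ to a basis of $U'$ using members $y$ of $\mathcal P'$. Let $Y'$ consist of the old draws and these $R_y$.

Let $M'_I$ consist of the restrictions to $eM_B$ of the old combinations from $B$ to $I$. This family is closed under circuits, old draws and every $R_f$, so it is a system. Let $\sigma$ be evaluation at $v_0$. Part 2 is immediate, and part 1 holds because $v_0$ generates $M$.

*Reduction.* Fix $\Phi\in M'$ and a finite subset of $\mathcal P'$. In a closed circuit for the new supply, write each draw as
$$Y'(f)=R_f+(Y'(f)-R_f).$$
The second summand is small. It is also a fixed linear combination of compositions of the $Y_c$ and finitely many $R_g$. Only boundedly many small factors can occur in a nonzero product. Expanding therefore leaves polynomially many circuits whose draws are among these $Y_c$ and $R_g$.

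In each of them, move the $R_g$ to the front, keeping their order. This is allowed because no other operation touches $X$. The value on $\Phi$ becomes $C_0\,\Phi\,E_{g_1}\cdots E_{g_m}$, where $C_0$ is an old $\mathcal S$-circuit. Apply the claim and evaluate on a basis of $eM_B$. Only finitely many old draws occur, so reducibility of $M$ completes the reduction. □

**Descending to a smaller system** We now handle the case where the span does not grow.

**Lemma 8** *Let $M$ be local and $U'=U$. Suppose all two-wire members of $\mathcal P'$ have block rank one. If $N$ is easy for $(Z,Y,\mathcal P')$, then $M$ is easy for $(Z,Y,\mathcal P)$.*

*Proof.* Let $\pi$ be a projection of $V$ onto $U$, and let $\rho=1-\pi$. Write $\pi_S$ and $\rho_S$ for their action on every wire of $S$. For $J\subseteq I$ define
$$\Theta_J(h\otimes g)=Y(\pi_{I\setminus J}\,g)\,h,\qquad h\in Z\otimes V^J,\quad g\in V^{I\setminus J}.$$
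Expanding $\pi$ in the basis $y_c$ shows that $\Theta_J$ is a combination. It differs from $\pi_{I\setminus J}$ by a small map. Put
$$\Pi_d=\sum_{|S|\le d}\ \sum_{J\subseteq S}(-1)^{|S\setminus J|}\,\Theta_J.$$
Then $\Pi_d$ differs by a small map from $\sum_{|S|\le d}\rho_S\pi_{I\setminus S}$. The latter sum, taken over all $S\subseteq I$, is the identity.

*Step 1: $\Pi_s$ is the identity on $\bar M$, where $s$ is the constant of Lemma 5 for $N$.*

Put $\tilde\pi_i=\Theta_{I\setminus\{i\}}$ and $\tilde\rho_i=1-\tilde\pi_i$. Small combinations vanish on $\bar M$. So on $\bar M$ the $\tilde\pi_i$ are commuting idempotents, and $\Theta_J=\tilde\pi_{I\setminus J}$. It suffices to show that every $\psi\in\tilde\rho_SM_I$ with $|S|>s$ lies in $N$.

Consider a pinning $P$ that leaves a set $J$ of at most $s$ wires, and choose $i\in S\setminus J$. The map $P\rho_i$ is a circuit, and it differs from $P\tilde\rho_i$ by a small combination. Hence
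$$P\psi\equiv P\tilde\rho_i\psi\equiv P\rho_i\psi\pmod N.$$
By Lemma 6, the image of $\psi$ in $\bar M_J\otimes V^{I\setminus J}$ lies in $\bar M_J\otimes U^{I\setminus J}$, which $\rho_i$ annihilates. So $P\psi\in N$, and Lemma 5 gives $\psi\in N$.

*Step 2: explicit representations.*

A *term* is a state $h\otimes g$, where $g\in\mathcal P'$ is given by a tree and the *head* $h$ is an explicit state on boundedly many wires. An *expansion* is a sum of polynomially many terms. We can move a wire of $g$ into the head by writing $g=\sum_cy_c\otimes g_c$, where each $g_c$ is obtained by summing out. The following tasks therefore take polynomial time.

(a) Apply one circuit operation to an expansion. Move the affected wires into the heads first.

(b) Apply to an expansion a functional on $Z\otimes V^J$, with $|J|$ bounded, together with $\pi_{I\setminus J}$. Move $J$ into the heads, and expand what remains of them in the basis $y_c$. The result is a sum of members of $\mathcal P'$, given by trees.

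(c) Find an expansion of $Y(g)v$, for fixed $v$ and a tree of $g\in\mathcal P'$. Write each $Y_c$ as tensoring with $y_c$ plus a small map. Fewer than $\ell$ wires can receive the small part. Each choice of these wires and their indices $c$ gives one term.

*Step 3: any closed circuit can be evaluated in polynomial time on an expansion of a state $\psi\in N$.*

Suppose the heads have at most $d$ wires. Then $\rho_S\psi=0$ for $|S|>d$. Consequently, if $\psi\in Z^j\otimes V^I$, then $\psi-\Pi_d\psi\in Z^{j+1}\otimes V^I$.

For $|J|\le d$ we have $\pi_{I\setminus J}\psi=\sum_vv\otimes g_v$, where $v$ ranges over a fixed basis of $N_J$. Thus $\Theta_J\psi=\sum_vY(g_v)v$, and (b) writes each $g_v$ as a sum of members of $\mathcal P'$. So $\Pi_d\psi$ is a sum of polynomially many states $Y(g)v$. Up to renaming, only finitely many $v\in N$ occur. Since $N$ is easy, we can evaluate the circuit on this sum.

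By (c), the state $\psi-\Pi_d\psi\in N$ has an expansion whose heads have at most $d+\ell$ wires. Repeat with this state. After $\ell$ rounds nothing remains.

*Step 4: evaluation on $M$.*

By linearity, assume $v$ is pure. The input is a tree for $f\in\mathcal P$ and a closed circuit with operations $O_1,\dots,O_n$. Put $\varphi_0=Y(f)v$ and $\varphi_t=O_t\varphi_{t-1}$.

For each $J$ with $|J|\le s$, fix a basis of $\bar M_J^*$ consisting of pure functionals $\lambda$, and extend them to $Z\otimes V^J$. Choose states $v_\lambda\in M_J$ that represent the dual basis. Up to renaming, these are finitely many constants.

Let $f_{t,J,\lambda}$ be the function obtained by applying $\lambda$ to $\varphi_t$. By Lemma 6, it lies in $\mathcal P'$. Moreover,
$$\Theta_J\varphi_t\equiv\sum_\lambda Y(f_{t,J,\lambda})\,v_\lambda\pmod N.$$
Substitute the right sides into the formula for $\Pi_s\varphi_t$, and call the result $\alpha_t$. By Step 1, $\alpha_t\equiv\varphi_t\pmod N$. Put $\beta_0=\varphi_0$ and $\beta_t=O_t\alpha_{t-1}$. Then $\beta_t\equiv\varphi_t\pmod N$ as well.

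We compute these states in order. From (c) or (a) we have an expansion of $\beta_t$. Applying $\lambda$ and $\pi$ to it, as in (b), gives members of $\mathcal P'$ whose sum is $f_{t,J,\lambda}$. Lemma 4 turns this sum into one tree. Then (c) gives an expansion of $\alpha_t$.

Sizes do not accumulate, because each new tree has linear size and holds only values of $f_{t,J,\lambda}$ and their reciprocals. These values have polynomial bit length. Each is a sum of at most exponentially many products of polynomially many input numbers and fixed constants.

Finally,
$$\varphi_n=\alpha_n+\sum_{t=0}^nO_n\cdots O_{t+1}(\beta_t-\alpha_t).$$
Each $\beta_t-\alpha_t$ lies in $N$ and has an expansion, so Step 3 evaluates every summand. □

We can now prove the main result.

**Theorem 2** *Let $D$ be finite, let $\Gamma$ be a finite set of rational tables over $D$, and let $\Delta\subseteq D$. Root distributions are arbitrary rational inputs. For every fixed $\Omega$ and $k$, each of $\mathsf{PR}(\Gamma,\Delta,\Omega)$ and $\mathsf{INF}(\Gamma,\Delta,k)$ is in $\mathsf{FP}$ or is $\#\mathsf{P}$-hard under Turing reductions.*

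*Proof.* It suffices to treat $\mathsf{PR}$. Assume it is not $\#\mathsf{P}$-hard. We show that every reducible system $M$, for every supply, is easy. The outer induction is on the codimension of $U$. For fixed $Z$ and $Y$, the inner induction is on $M$, simultaneously for all $\mathcal P$. Lemma 5 justifies it.

Subsystems of a reducible system are reducible. If $M$ is zero or is the sum of its proper subsystems, linearity and the inner induction show that it is easy. So let $M$ be local, and take the reducible system $M'\neq0$ of Lemma 7.

Pinning gives a nonzero $z\in M'_\emptyset$, say $z\in Z'^j\setminus Z'^{j+1}$. Let $f\in\mathcal P'$ have two wires. Given a weighted bipartite graph, start from $z$, draw $f$ once per edge, identify wires at common vertices, and sum them out. Modulo $Z'^{j+1}$, the result is $z$ times the sum in Lemma 2. That sum therefore reduces to $\mathsf{PR}$, so $f$ has block rank one.

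If $U'\neq U$, then $M'$ is easy by the outer induction. Parts 1 and 2 of Lemma 7 show that $M$ is easy.

If $U'=U$, the same two parts show that $M$ is reducible for $(Z,Y,\mathcal P')$. Then so is $N$, which is easy for that supply by the inner induction. By Lemma 8, $M$ is easy.

To finish, take $Z=K$, $U=0$ and $\mathcal P=\{1\}$, where $1$ is the scalar. The system generated by $1_\Omega$ is reducible by Lemma 1. Hence it is easy, and $\mathsf{PR}$ is in $\mathsf{FP}$. □

**A criterion for all evidence bounds** The proof yields a simple criterion when we ask about all $k$ at once. Call $f\in V^R$ a *character* of $(\Gamma,\Delta)$ if some circuit $T$, from wires $S$ to $S\cup R$, has the following property: the maps $T_x$ have a common one-dimensional subquotient of $V^S$ on which they act as $f(x)$.

**Theorem 3** *If every two-wire character has block rank one, then $\mathsf{INF}(\Gamma,\Delta,k)$ is in $\mathsf{FP}$ for every $k$. Otherwise it is $\#\mathsf{P}$-hard for some $k$.*

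*Proof.* A character gives a vector $v$ and a functional $u$ with $u(T_{x_m}\cdots T_{x_1}v)=\prod_if(x_i)$ for all $m$. Here $v$ is a linear combination of indicators of points, and $u$ is a linear combination of pinnings. Lemmas 1 and 2 give the second statement, with $k=|S|$.

For the first, note that Theorem 2 used reducibility and non-hardness only to obtain block rank one. So it suffices to show that $\mathcal P'$ consists of characters whenever $\mathcal P$ does.

Let $f$ satisfy (1). An eigenvector of $\theta$ gives a one-dimensional subquotient of $Z\otimes V^B$ on which a scalar multiple of $GH_x$ acts as $f(x)$. By the Jordan–Hölder theorem, it is also a subquotient of some $(Z^j/Z^{j+1})\otimes V^B$, and hence of $V^B$, with each draw $Y(g)$ acting as exact tensoring with $g$.

Replace each such draw by a circuit that witnesses the character $g$, acting on its own additional wires. We obtain an ordinary circuit. Passing to the witnessing subquotients on the additional wires recovers the previous action, so $f$ is a character. □

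**Discussion** The table below collects the results for binary variables. In the three middle rows, some table depends on at least two parents. Entries $\#\mathsf{P}$ and $\#\mathsf{W}[1]$ denote hardness.

| Tables | No or bounded evidence | Positive evidence | Any evidence | Parameterized by evidence size |
|---|---|---|---|---|
| at most one essential parent | FP | FP | FP | FPT |
| type $0$ | FP | FP | #P | FPT |
| all type $1$, or all type $1/2$ | FP | #P | #P | FPT |
| affine | FP | #P | #P | #W[1] |
| any other language | #P | #P | #P | #P at size zero |

The second row shows that the conjunctive language of Cozman and Mauá (2015) is essentially unique. Among binary languages whose tables may be used at any node, only forests and noisy conjunctions escape $\#\mathsf{P}$-hardness under positive evidence.

## Conclusion

For networks built from a fixed finite set of rational tables and arbitrary rational roots, exact inference has no intermediate complexity under any of the evidence restrictions considered here. Hardness comes from repeated production of a two-variable function that does not have block rank one. When the induction meets no such function, it yields a polynomial-time algorithm.

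Several questions remain. With more than two values, we have no procedure that decides which case holds, and no explicit bound on the degree of the polynomial. Our reductions vary the root distributions, so the theorem does not cover networks whose roots must be uniform. The parameterized classification is proved only for binary variables.
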